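# Separation Across Links and the Complexity of Wireless Networking Under Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Continuous fading closes the duality gap of wireless networking problems, but it leaves a physical layer subproblem that couples all links. This paper determines when that subproblem is tractable in networks with fixed powers, independent fading, and a conflict graph of bounded degree and large girth. For every rate distribution that has finite variance and is continuous away from zero, one of two alternatives holds. Either each link can decide from nearby channel states, with a loss that vanishes as the girth grows, or approximating the optimal weighted sum rate within some fixed factor is NP-hard under randomized reductions at every girth. The boundary is found exactly for Rayleigh fading with rates proportional to channel gains. If links have at most $\Delta\ge3$ conflicts and are unblocked with probability $\rho$, the first alternative holds if and only if $\rho\le2\Delta^{\Delta-2}/(\Delta-1)^{\Delta-1}$. Without blockage, this means tractability for $\Delta\le4$ and hardness for $\Delta\ge5$. With constant channels, hardness begins at $\Delta=3$.**

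***Index Terms*—Computational complexity, fading, local algorithms, phase transitions, wireless networking.**

## I. Introduction

A wireless network must decide, in every fading state, which links transmit. Ribeiro and Giannakis [1] proved that under continuous fading the design of the network splits, without loss, into layers and into one subproblem per state. They identified the coupling among terminals in that subproblem as the main remaining obstacle. They also asked which networking problems are intractable with constant channels yet tractable once fading is present.

This paper treats both issues for physical layers described by locally tree-like conflict graphs. In that setting the two issues coincide: fading makes the problem tractable exactly when it makes the physical layer separable across links.

### A. Related Work

With a conflict graph, the per-state subproblem is to find a maximum weight independent set [2]. Approximate solutions support a corresponding fraction of the capacity region [3], [4]. For fixed weights the subproblem is hard to approximate even at degree three [5].

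The closest earlier work concerns independent, identically distributed exponential weights. Gamarnik, Nowicki, and Swirszcz [6] showed that the associated recursion on regular trees forgets its boundary at degrees three and four, but not at degree five or more. They found the analogous threshold $2e$ for sparse random graphs. Gamarnik, Goldberg, and Weber [7] gave an approximation scheme for all graphs of degree three, and proved hardness above an unspecified large degree. Matchings are studied in [8]. These works do not locate the onset of hardness. Their identically distributed weights also leave out the unequal multipliers that the upper layers produce.

For Gibbs measures of two-state systems, the tree threshold is known to be a computational threshold [9]–[11]. We borrow from [10], [11] the idea of encoding a maximum cut in bipartite graphs with two phases. Their analysis uses explicit partition functions, which are unavailable for optimization with random weights. Here the phases are deduced from the mere failure of local rules, and they are read by links of very small weight. A dichotomy of a similar kind holds for constraint satisfaction under the unique games conjecture [12], which is not assumed here.

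Other borrowed tools are local solution of packing programs [13], [14], shifting [15], potential functions for tree recursions [16], and interpolation for sparse graphs [17], [18].

### B. Organization and Contributions

Section II formulates the problem. The two main results follow.

**Separation or hardness.** Theorem 1 in Section III shows that, for any admissible fading law and any degree, either local decisions are asymptotically optimal at large girth or the problem is hard.

**Exact threshold.** Theorem 2 in Section IV decides between these alternatives for Rayleigh fading in the linear rate regime, for every degree and blockage probability.

Section V carries the positive alternative over to the full networking problem. The hardness results apply, in particular, to the class of all graphs of the given degree. The positive results need a girth that depends on the accuracy, except in a range stated in Theorem 2.

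## II. Problem Formulation

Consider $n$ links forming the vertices of a conflict graph $G$. In each slot an independent set of $G$ transmits at fixed powers. A scheduled link $v$ delivers $\gamma_vR_v$ bits, where $\gamma_v$ is its mean rate. The variables $R_v$ are observed before scheduling. They are independent across links and slots, with common law $\nu$.

*Assumption 1:* A variable $R$ with law $\nu$ satisfies $R\ge0$, $\mathbb ER=1$, and $\mathbb ER^2<\infty$. It has no atom in $(0,\infty)$.

This covers the normalized rate $\log(1+\mathrm{SNR}\cdot H)$ under Rayleigh, Rice, or Nakagami fading. An atom at zero models blockage. Blocked links are never scheduled, so the optimal schedules below are almost surely unique.

Let $\mathcal C$ be the set of average rate vectors attainable by scheduling policies. Collect admission and routing variables in a vector $X$, ranging over a compact convex set $\mathcal X$ that incorporates flow conservation. Given a continuous concave utility $U$ and a linear map $\ell$ giving link loads, the networking problem is

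$$\mathsf P(\mathcal C)=\max\{U(X):X\in\mathcal X,\ \ell(X)\le c\text{ for some }c\in\mathcal C\}.\tag{1}$$

### A. Physical Layer Subproblem

Dualize the capacity constraints with prices $\xi_v\ge0$, and call $\lambda_v=\xi_v\gamma_v$ the multiplier of $v$. With weights $w_v=\lambda_vR_v$, the physical layer term of the dual function is

$$W(G,\lambda)=\mathbb E\,M(G),\qquad M(G)=\max_{I\text{ independent}}w(I),\qquad w(I)=\sum_{v\in I}w_v.\tag{2}$$

This is also the value of (1) for single-hop flows with linear utilities. Let $\mathcal G(\Delta,g)$ be the class of graphs with maximum degree at most $\Delta$ and girth at least $g$. Coloring with $\Delta+1$ colors gives

$$\frac1{\Delta+1}\sum_v\lambda_v\le W(G,\lambda)\le\sum_v\lambda_v.\tag{3}$$

### B. Local Rules

A *local rule* of radius $r$ is a polynomial-time program that every link runs to decide whether to transmit. It sees the subgraph within $r$ hops, with its multipliers, current rates, and independent private random numbers. It also sees one public random number, but no identifiers. The links it selects must form an independent set. Programs may use real arithmetic and draw samples from $\nu$.

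*Definition 1 (Separability):* The pair $(\nu,\Delta)$ is *separable* if for every $\epsilon>0$ there are a girth $g$ and a local rule whose expected weight is at least $(1-\epsilon)W(G,\lambda)$ for all $G\in\mathcal G(\Delta,g)$ and all $\lambda\ge0$.

*Definition 2 (Hardness):* The pair is *hard* if there is $\epsilon_0>0$ such that, for every $g$, approximating $W(G,\lambda)$ within a factor $1-\epsilon_0$ on $\mathcal G(\Delta,g)$ is NP-hard under randomized reductions.

Note that $\epsilon_0$ does not depend on $g$.

## III. Separation or Hardness

One might expect an intermediate regime in which links cannot decide locally but a central scheduler still succeeds. The following theorem rules this out.

*Theorem 1:* For every $\Delta\ge3$ and every law $\nu$ satisfying Assumption 1, the pair $(\nu,\Delta)$ is separable or hard.

Running a near-optimal scheduler on sampled states estimates $W$. Hence, unless NP-hard problems admit efficient randomized algorithms, the alternatives are exclusive, and tractability is equivalent to separation across links.

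Two elementary lemmas are needed first.

*Lemma 1:* Suppose that for all $\Lambda\ge1$ and $\delta>0$ there are a girth $g$ and a local rule with expected weight at least $W-\delta n$ on $\mathcal G(\Delta,g)$ whenever the multipliers lie in $[1/\Lambda,1]$. Then $(\nu,\Delta)$ is separable.

*Proof:* Fix a large integer $Q$, and discard links with $\lambda_v=0$. Give each other link the level $\lfloor\log_Q\lambda_v\rfloor$. Silence the levels in one publicly chosen random residue class modulo $Q$. The other levels form bands. Silence also every link that has a neighbor in a higher band; that neighbor's multiplier is at least $Q$ times larger. The silenced multipliers have expected sum at most $(\Delta+1)\sum_v\lambda_v/Q$.

No edges remain between bands. Rescale each band and apply the assumed rule with $\Lambda=Q^Q$ and $\delta=1/(Q\Lambda)$. This loses at most $\sum_v\lambda_v/Q$ more. The claim follows from (3). ∎

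Write $o_t(1)$ for a quantity that tends to zero with $t$, at a rate depending only on $\nu$, $\Delta$, and $\Lambda$.

*Lemma 2:* Consider two graphs, chosen independently of the rates, that coincide after deleting at most $2\Delta$ links of multiplier at most $t$ from each. A remaining link $u$ with $\lambda_u\ge1/\Lambda$ belongs to exactly one of the two optimal schedules with probability $o_t(1)$. This also holds if the same constants are added to the weights of the remaining links in both graphs.

*Proof:* An unblocked link $u$ is scheduled exactly when its weight exceeds $M(G-u)-M(G-N[u])$, where $N[u]$ consists of $u$ and its neighbors. The two thresholds are independent of $R_u$. They differ by at most twice the weight of the deleted links, which has mean $O(t)$. Finally, the distribution function of $R$ is uniformly continuous on $(0,\infty)$. ∎

Fix small numbers $\alpha,t>0$. Given a graph $\Gamma$ of maximum degree at most $\Delta$, define a random graph $\Gamma^+$ as follows.

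1. Delete each vertex independently with probability $\alpha$. Deleted vertices are *holes*, and the others are *core* links.
2. Call a core link a *port* if it has fewer than $\Delta$ core neighbors.
3. Independently with probability $1/2$, attach to each port a *pendant*, which is a new leaf with multiplier $t$.

If $\Gamma$ is bipartite, with $n$ vertices and sides $\sigma_v=\pm1$, define for independent sets $I$ of $\Gamma^+$

$$m(I)=\frac1n\sum_{\text{ports }u\notin I}\sigma_u,\qquad d(I)=\frac{M(\Gamma^+)-w(I)}n,\qquad \varphi(s)=\mathbb E\max_I\,[s\,m(I)-d(I)].\tag{4}$$

The key step is to show that $\varphi$ has an approximate corner at zero. This means that two nearly optimal schedules exist and can be told apart at the ports.

*Lemma 3:* If $(\nu,\Delta)$ is not separable, there are constants $\Lambda,\alpha,b,t_0>0$ with the following property. For all $0<t\le t_0$, all $h>0$, and all $g$, there is a bipartite $\Gamma\in\mathcal G(\Delta,g)$ with multipliers in $[1/\Lambda,1]$ such that

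$$\varphi(s)\ge bs-h\quad\text{for all }s\ge0.\tag{5}$$

Moreover, $\Gamma$ has an automorphism that preserves the multipliers and exchanges the sides.

We derive the theorem from this lemma and prove the lemma afterwards.

*Proof (of Theorem 1):* Let $\mathrm{cut}(H)$ be the largest fraction of the edges of a graph $H$ that lie in a cut. By [5], there is $\gamma_0>0$ such that it is NP-hard, given a number $c$ and a graph $H$ of maximum degree three without isolated vertices, to distinguish $\mathrm{cut}(H)\ge c$ from $\mathrm{cut}(H)\le c-\gamma_0$.

Suppose the pair is not separable, and let $\beta=\mathbb E\min(R,R')>0$ for independent rates $R,R'$. Fix small constants $t$ and $\zeta$, to be chosen in that order. Apply Lemma 3 with $h=b\zeta^{2\lceil1/\zeta\rceil+2}/2$.

*Choice of scale.* The function $\varphi$ is even, convex, 1-Lipschitz, and zero at the origin. Thus $\psi(s)=\varphi(s)/s$ is nondecreasing on $s>0$, with values in $[0,1]$. Consequently, for some $1\le k\le\lceil1/\zeta\rceil$, the numbers $s=\zeta^{2k}$ and $m_*=\psi(\zeta^2s)$ satisfy

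$$\psi(s)\le m_*+\zeta,\qquad m_*\ge b/2.\tag{6}$$

The second inequality follows from (5).

*Construction.* For each vertex $i$ of $H$, take a block of $N$ independent copies of $\Gamma^+$. Each block has $Nn$ positions, counting holes and excluding pendants. Perform

$$T=\lfloor\zeta s\,Nn|E(H)|\rfloor$$

independent trials. A trial picks a uniform edge $ij$ of $H$, and uniform positions $u$ and $\hat u$ in blocks $i$ and $j$. If both are ports and neither was picked before, it does the following.

- If $\sigma_u=\sigma_{\hat u}$ and both ports have pendants, it joins the pendants by an edge.
- If $\sigma_u\ne\sigma_{\hat u}$ and neither has a pendant, it adds a link with multiplier $\beta t$, adjacent to $u$ and $\hat u$.

Otherwise it does nothing. All degrees stay at most $\Delta$. Let $W_0$ be the expected optimum before the trials and $W_1$ the expected optimum after them. Both expectations include the randomness of the construction.

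*Effect of one trial.* Let $Y$ indicate that both ports are idle in the optimal schedule before the trial. Let $Y'$ indicate the same after it.

Joining pendants with rates $R,\hat R$ changes the optimum by an amount between $-t\min(R,\hat R)Y$ and $-t\min(R,\hat R)Y'$. To see this, drop the lighter pendant from the old optimum, or restore a missing pendant to the new one. In the same way, a new link with rate $R$ changes the optimum by an amount between $\beta tRY$ and $\beta tRY'$.

By Lemma 2, except with probability $o_t(1)$, both indicators agree with the corresponding indicator in the graph without these light links. That indicator is independent of their rates and of the two pendant coins. The coins have the required pattern with probability $1/4$, and a picked position was picked earlier with probability $O(\zeta)$. Applying the Cauchy–Schwarz inequality to the exceptional events, the expected change is

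$$-\frac{\beta t}4\,\mathbb E[m_im_j]+t\,\big(o_t(1)+O(\zeta)\big).\tag{7}$$

Here $ij$ is a uniform edge of $H$, and $m_i$ is the average of $m$ over the copies in block $i$ for the current optimal schedule.

*Upper bound.* Let $d_i$ be the corresponding average of $d$. All links affected by the trials have total expected weight $O(T)$. Therefore $\sum_i\mathbb Ed_i=O(\zeta s|E(H)|)$ at every stage.

In each copy, $\pm s\,m-d$ is bounded by the maximum in (4) with parameter $\pm s$. These maxima are independent across copies, have mean $\varphi(s)$, and are bounded by $s$ in absolute value. Hence

$$\mathbb E\big(|m_i|-\psi(s)\big)^+\le\mathbb Ed_i/s+2N^{-1/2}.$$

By (6), clipping every $m_i$ to $[-m_*,m_*]$ changes $\mathbb E[m_im_j]$ by $O(\zeta+N^{-1/2})$. The edge average of $-m_im_j$ is multilinear, so its maximum over clipped values is $m_*^2(2\,\mathrm{cut}(H)-1)$. Summing (7) over the trials gives the upper bound in

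$$W_1=W_0+\frac{\beta tT}4\Big[m_*^2\big(2\,\mathrm{cut}(H)-1\big)+\mathrm{err}\Big],\qquad|\mathrm{err}|\le o_t(1)+O\Big(\frac\zeta{\beta t}+N^{-1/2}\Big).\tag{8}$$

Implied constants may depend on $\nu$ and $\Delta$.

*Lower bound.* Fix a maximum cut of $H$. In each copy use the maximizer $J_\pm$ in (4) with parameter $\pm\zeta^2s$, the sign being given by the cut. By symmetry, $\mathbb Em(J_-)=-\mathbb Em(J_+)$. By (4) and (6),

$$\mathbb Ed(J_\pm)\le\zeta^2s,\qquad m_*\le\mathbb Em(J_+)\le\psi(s)+\zeta^2\le m_*+2\zeta.$$

Using these schedules costs $O(\zeta T)$ in total. Drop the lighter pendant on every violated edge, and schedule each new link whose two ports are idle. Lemma 2 applies to $J_\pm$, so the computation in (7) gives the expected contribution of each trial. Distinct blocks are now independent, and the lower bound in (8) follows.

*Conclusion.* Changing one copy or one trial changes the value $W$ of the resulting graph by an amount bounded independently of $N$ and $H$. Thus $W$ has variance $O(N|E(H)|)$, with a constant depending on $\Gamma$.

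A cycle shorter than $g$ must use connections made by trials. For a cycle using $l<g$ of them there are $O(|E(H)|N^l)$ choices, each present with probability $O(N^{-l})$. The expected number of such cycles is therefore $O(|E(H)|)$, independently of $N$. Delete one link from each. For large constant $N$, both this deletion and the fluctuations of $W$ are negligible relative to $T$, with probability at least $2/3$.

Choose $t$, then $\zeta$, then $N$, so that all errors, measured as in the bracket of (8), sum to less than $\gamma_0b^2/16$. The two cases of the cut problem differ in that bracket by at least $\gamma_0b^2/2$. Since $W=O(Nn|E(H)|)$, the relative gap is at least a constant times $\beta t\,\gamma_0b^2\zeta^{2\lceil1/\zeta\rceil+1}$. This does not depend on $g$.

The graph $\Gamma$ and the real constants in the construction do not depend on $H$. Rational approximations of them can be built into the reduction. ∎

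It remains to produce the two phases.

*Proof (of Lemma 3):* By Lemma 1, there are $\Lambda$ and $\delta\in(0,1)$ such that every local rule loses more than $\delta n$ on graphs of arbitrarily large girth with multipliers in $[1/\Lambda,1]$. Set $\alpha=\delta/4$, and take $t\le\delta/4$.

*Step 1: a local fractional schedule.* Given $G$, the links can simulate $G^+$ locally. On its unblocked links, consider the concave function

$$F(x)=\sum_vw_vx_v-\sum_{uv\in E(G^+)}(w_u+w_v)(x_u+x_v-1)^+,\qquad0\le x_v\le1.$$

Run $K$ projected subgradient steps of size $K^{-1/2}$ from zero, and let $\bar x$ be the average iterate. The $v$th subgradient coordinate has magnitude at most $\Delta w_v+\sum_{u\sim v}w_u$. The standard subgradient bound gives $F(\bar x)\ge M(G^+)-e$, where $e\ge0$ and $\mathbb Ee\le Cn/\sqrt K$. The constant $C$ depends only on $\nu$ and $\Delta$. Put

$$x_v=\Big(\bar x_v-\sum_{u\sim v}(\bar x_u+\bar x_v-1)^+\Big)^+,$$

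with $x_v=0$ on blocked links. Then $x_u+x_v\le1$ on every edge, and $w\cdot x\ge M(G^+)-e$. Each $x_v$ depends only on a neighborhood of radius $O(K)$.

Scheduling the core links with $x_v>1/2$ is a local rule. Let $Z=\sum_{v\text{ core}}\min(x_v,1-x_v)$. By Cauchy–Schwarz, this rule loses at most

$$\big(\alpha+t+C/\sqrt K\big)n+\sqrt{n\,\mathbb ER^2\,\mathbb EZ}.$$

So for every large $K$ there are graphs $G$ of arbitrarily large girth with $\mathbb EZ\ge\delta_1n$, where $\delta_1=\delta^2/(16\,\mathbb ER^2)$.

Let $\Gamma$ be the bipartite double cover of such a graph, and let $n$ now denote its size. It has the required automorphism, and its girth is no smaller. Its neighborhoods of radius $O(K)$ are the same trees as those of $G$. Thus $\mathbb EZ\ge\delta_1n$ also holds in $\Gamma^+$.

*Step 2: two nearly optimal schedules.* Give each pendant the side opposite to that of its port. Put $\mu(I)=\sum_{v\in I\text{ core}}\sigma_v$, and let $I_\pm$ maximize $w(I)\pm h\mu(I)$. Then $d(I_\pm)\le h$.

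Uncross $I_+$ and $I_-$ by taking their union on one side and their intersection on the other, in both possible ways. This gives two independent sets with the same total weight and the same total $\mu$. By uniqueness of the maximizers, $I_+$ contains $I_-$ on the positive side and is contained in it on the negative side.

For $\tau\in(0,1)$, the set

$$I(\tau)=\{v:\sigma_v=1,\ x_v>\tau\}\cup\{v:\sigma_v=-1,\ x_v\ge1-\tau\}$$

is independent. Its average weight over $\tau$ is $w\cdot x$. Hence its average weight over either half of $(0,1)$ is at least $M(\Gamma^+)-2e$. The average of $\mu(I(\tau))$ over the lower half exceeds that over the upper half by $2Z$. Optimality of $I_\pm$ therefore gives

$$\mu(I_+)-\mu(I_-)\ge2Z-4e/h.$$

Let $D$ be the set of core links on which $I_+$ and $I_-$ differ. Taking $K$ large in terms of $h$, we get $\mathbb E|D|\ge\delta_1n$.

*Step 3: the difference reaches the ports.* Choose $L$ with $(1-\alpha)^L\le\delta_1/2$, and take the girth larger than $L$. From each vertex $v$ of $\Gamma$ fix a path of length $L$, stopped early if it reaches a vertex of degree below $\Delta$. With probability at least $1-\delta_1/2$, the path stops early or contains a hole. In that case, if $v\in D$, the path leads through core links to a port.

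Along the way there is either a port in $D$ or a *boundary pair* $(u,z)$, meaning adjacent core links with $u\in D$ and $z\notin D$. Let $A$ and $B$ be the expected numbers of ports in $D$ and of boundary pairs. Counting the possible starting vertices gives

$$A+B\ge\frac{\delta_1n}{2\Delta^{L+1}}.$$

In a boundary pair, $z$ belongs to neither schedule, so deleting it changes neither. Turning $z$ into a hole differs from this deletion only in at most $\Delta+1$ pendants, and it makes $u$ a port. By Lemma 2,

$$\Pr(u\in D,\ z\text{ is a hole})\ge\alpha\big[\Pr((u,z)\text{ is a boundary pair})-o_t(1)\big].$$

Summing over ordered pairs of adjacent vertices gives $\Delta A\ge\alpha(B-o_t(1)n)$. Hence $A\ge2bn$ for all sufficiently small $t$, where $b>0$ depends only on $\nu$, $\Delta$, and $\delta$.

The inclusions in Step 2 imply $\mathbb E[m(I_-)-m(I_+)]=A/n$. By symmetry, $\mathbb Em(I_-)\ge b$. Substituting $I_-$ in (4) proves (5). ∎

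Theorem 1 turns any obstruction to local rules into a hardness result. Here is a first application.

*Corollary 1:* Under Assumption 1, if $\mathbb E|R-1|<1/13$, then $(\nu,\Delta)$ is hard for every $\Delta\ge3$. The problem with constant channels is also hard for every $\Delta\ge3$.

*Proof:* There are cubic graphs of arbitrarily large girth with independence ratio below $6/13$ [19]. With unit multipliers, their value per link is at most $6/13+\mathbb E|R-1|/2<1/2$. A local rule has the same value per link on all cubic graphs of sufficiently large girth. Bipartite cubic graphs have value at least $1/2$ per link. So the pair is not separable, and Theorem 1 applies.

For constant channels, take the hard instances for $R$ uniform on $[0.9,1.1]$, and absorb one sample of the rates into the multipliers. By the Efron–Stein inequality, the sampled optimum has variance linear in the number of links, and its mean is also of linear order. It therefore estimates $W$. ∎

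In particular, Shannon rates under Rayleigh fading give a hard problem at degree three when the SNR is sufficiently high.

## IV. Threshold for Rayleigh Fading

In the wideband regime, rates are proportional to channel gains. Let $\nu_\rho$ be the law that is zero with probability $1-\rho$ and exponential otherwise, where $0<\rho\le1$. Define

$$\rho_c(\Delta)=\frac{2\Delta^{\Delta-2}}{(\Delta-1)^{\Delta-1}}.\tag{9}$$

Thus $\rho_c(3)=3/2$, $\rho_c(4)=32/27$, $\rho_c(5)=125/128$, and $\rho_c(\Delta)\sim2e/\Delta$. Also $\rho_c(\Delta)<1$ for all $\Delta\ge5$.

*Theorem 2:* Let $\Delta\ge3$.

(i) If $\rho\le\rho_c(\Delta)$, then $(\nu_\rho,\Delta)$ is separable. For accuracy $\epsilon$, a radius and a girth of order $\epsilon^{-2}\log(1/\epsilon)$ suffice, with constants depending on $\rho$ and $\Delta$. If $\rho(\Delta-1)\le2$, no girth condition is needed.

(ii) If $\rho>\rho_c(\Delta)$, then $(\nu_\rho,\Delta)$ is not separable, and it is hard.

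Together with Corollary 1, this answers the question of [1] for the present model. With three or four conflicts per link and large girth, Rayleigh fading turns a hard problem into a tractable one. With five or more conflicts and no blockage, it does not.

Throughout this section, rescale the rates so that the exponential has mean one.

### A. Below the Threshold

The difficulty is that the multipliers are arbitrary. The next lemma, proved in the Appendix, gives a contraction that is uniform in them and holds all the way to (9).

*Lemma 4:* Let $d\ge3$ be an integer and $0<\rho<\bar\rho:=\min\{1,\rho_c(d+1)\}$. Put

$$\theta=\frac{d+1}{4d},\qquad\eta=\frac12-\theta,\qquad\chi(p)=\sqrt p\,(1-p)^{-\eta}.$$

For at most $d$ pairs $a_i,p_i\in(0,1)$, let $p=\rho\prod_i(1-a_ip_i)$. Then

$$\chi(p)\sum_i\frac{a_ip_i}{1-a_ip_i}\Big(\frac{1-a_i}{a_i}\Big)^\theta\frac1{\chi(p_i)}\le\sqrt{\rho/\bar\rho}.\tag{10}$$

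*Proof (of Theorem 2(i)):* First silence each link independently with probability $\epsilon$. This retains at least a fraction $1-\epsilon$ of $W$ and replaces $\rho$ by $\rho'=(1-\epsilon)\rho$. By the proof of Lemma 1, we may then assume that the multipliers lie in $[1/\Lambda,1]$, with $\log\Lambda=O(\epsilon^{-1}\log(1/\epsilon))$.

For an induced subgraph $G'$, let $B(G',v)=M(G')-M(G'-v)$. Order the neighbors of $v$ in $G'$ as $u_1,u_2,\ldots$, independently of the rates. Telescoping gives the cavity recursion used in [7]:

$$B(G',v)=(w_v-S)^+,\qquad S=\sum_iB\big(G'-\{v,u_1,\ldots,u_{i-1}\},u_i\big).\tag{11}$$

Link $v$ belongs to the optimal schedule exactly when $w_v>S$.

Unfold (11) to depth $r$, and replace the value at each node $u$ of that depth by $\tau w_u$. Call the resulting threshold at the root $S(\tau)$. Since $0\le B\le w$ and the recursion is decreasing in each child, $S$ lies between $S(0)$ and $S(1)$.

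Schedule $v$ if $w_v>\max\{S(0),S(1)\}$. This local rule selects a subset of the optimal schedule. Let $\pi_v$ be the probability that $v$ is unblocked and $w_v$ lies between the two thresholds. The expected loss at $v$ is at most $\sqrt{2\pi_v}$.

Suppose the girth exceeds $2r+1$. Then the nodes of the unfolded tree are distinct links. For $\tau\in\{0,1\}$, memorylessness shows that the value at a node $v$ is exponential with mean $\lambda_v$ with some probability $p_v$, and is zero otherwise. Over its children $i$,

$$p_v=\rho'\prod_i(1-a_ip_i),\qquad a_i=\frac{\lambda_i}{\lambda_i+\lambda_v}.\tag{12}$$

Take $d=\max\{\Delta-1,3\}$, and put $\Phi(p)=\int_0^p\chi(y)\,dy/y$. This function is bounded on $[0,1]$, and $\Phi'\ge1$. Since $(1-a_i)/a_i=\lambda_v/\lambda_i$, the left side of (10) is the sum of the absolute partial derivatives of $\lambda_v^\theta\Phi(p_v)$ with respect to the variables $\lambda_i^\theta\Phi(p_i)$.

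Every level below the root therefore contracts the largest difference in these variables by a factor $\sqrt{1-\epsilon}$. At the root, $\pi_v$ is the difference between the two values of (12). This is at most the sum of the differences of the $p_i$, so

$$\pi_v=O\big(\Lambda(1-\epsilon)^{(r-1)/2}\big).$$

Taking $r$ of order $\epsilon^{-1}\log\Lambda$ gives the accuracy required in Lemma 1.

For arbitrary girth we adapt the argument of [7]. The derivative $|S'(\tau)|$ is at most the sum, over paths $v_1,\ldots,v_r$ below the root, of $w_{v_r}$ times the indicator that the node values $b_1,\ldots,b_{r-1}$ are all positive. The values of the children of $v_j$ do not depend on $w_{v_1},\ldots,w_{v_j}$. Integrate these weights in order, using

$$\mathbb E_{w_{v_j}}\big[\mathbf 1_{\{b_j>0\}}e^{-b_j/\lambda_{v_{j-1}}}\big]\le\rho'\,\frac{\lambda_{v_{j-1}}}{\lambda_{v_{j-1}}+\lambda_{v_j}}\,e^{-b_{j+1}/\lambda_{v_j}}.$$

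The first integration contributes at most $\rho'e^{-b_2/\lambda_{v_1}}$. Each fraction is at most $\frac12\sqrt{\lambda_{v_{j-1}}/\lambda_{v_j}}$, and these square roots telescope. There are at most $\Delta(\Delta-1)^{r-1}$ paths. Hence

$$\pi_v\le\Lambda\,\mathbb E|S(1)-S(0)|\le2\Delta\Lambda^{3/2}\big(\rho'(\Delta-1)/2\big)^{r-1}.$$

If $\rho(\Delta-1)\le2$, the same choice of $r$ suffices. ∎

### B. Above the Threshold

*Proof (of Theorem 2(ii)):* By Theorem 1, it is enough to show that the pair is not separable. Take unit multipliers, and put

$$d=\Delta-1,\qquad f(q)=\frac\rho2(1-q)^d.$$

Let $q_*$ be the fixed point of $f$. We have $|f'(q_*)|=dq_*/(1-q_*)$, which exceeds one exactly when $\rho>\rho_c(\Delta)$. For $x\in(0,\rho/2]$, define

$$\Psi(x)=\frac\rho2\big[(1-x)^\Delta+(1-y)^\Delta\big]+\Delta xy,\qquad y=f^{-1}(x).\tag{13}$$

We show that local rules earn at most $\Psi(q_*)$ per link on regular graphs of large girth, while bipartite graphs allow strictly more.

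*Upper bound for local rules.* Give each of $n$ vertices $\Delta$ slots. Place $k$ edges on uniformly random pairs of unused slots, ignoring loops. Then mark $j$ random unused slots, and delete every vertex that has a marked slot. Let $A(k,j)$ be the expected optimum. Let $\omega$ be the fraction of unused slots that belong to the optimal schedule $I$.

Deleting $v$ costs $B_v=M(G)-M(G-v)$, and memorylessness gives $\mathbb EB_v=\Pr(v\in I)$. Thus

$$A(k,j+1)=A(k,j)-\mathbb E\omega.$$

Adding an edge $uv$ costs $\min(B_u,B_v)$. If $u,v\in I$, raising both weights by $y$ makes this cost at least $y$ and multiplies the probability density by $e^{-2y}$. The expected cost is therefore at least $\Pr(u,v\in I)/2$.

Fix $a<1$ and $p=2q_*\le1$. As long as at most $a\Delta n$ slots are used, the inequality $\omega^2\ge2p\omega-p^2$ gives

$$\begin{aligned}A(k+1,j)&\le A(k,j)-\tfrac12\mathbb E\omega^2+O(1/n)\\&\le(1-p)A(k,j)+pA(k,j+1)+p^2/2+O(1/n).\end{aligned}$$

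Iterate this from $k=\lfloor a\Delta n/2\rfloor$ down to zero. The number of marks is then binomial, and $A(0,j)=n\rho(1-j/(\Delta n))^\Delta+O(1)$. It follows that

$$A(k,0)/n\le\rho(1-aq_*)^\Delta+a\Delta q_*^2+o(1).\tag{14}$$

Fix a local rule. Removing $o(n)$ edges gives this random graph any prescribed girth. As $a\to1$, almost all of its neighborhoods of the rule's radius are those of the $\Delta$-regular tree. By (14), the rule earns at most $\Psi(q_*)$ per link on that tree. The same bound holds on every $\Delta$-regular graph of sufficiently large girth.

*Lower bound on bipartite graphs.* On a $\Delta$-regular bipartite graph, define messages by $b_0^-=0$ and

$$b_k^+(u\to v)=\Big(w_u-\sum_{z\sim u,\,z\ne v}b_k^-(z\to u)\Big)^+,\qquad b_{k+1}^-(v\to u)=\Big(w_v-\sum_{z\sim v,\,z\ne u}b_k^+(z\to v)\Big)^+.$$

The messages $b_k^+$ decrease with $k$, and the messages $b_k^-$ increase. Schedule a positive-side link $u$ if $w_u>\sum_zb_{k+1}^-(z\to u)$. Schedule a negative-side link $v$ if $w_v>\sum_zb_k^+(z\to v)$. If adjacent links $u,v$ were both scheduled, we would have

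$$b_k^+(u\to v)\ge b_{k+1}^+(u\to v)>b_{k+1}^-(v\to u)>b_k^+(u\to v).$$

So the schedule is independent.

At large girth, the messages entering a link are independent. Each is exponential with probability $2q$ and zero otherwise, where $q$ runs through the iterates of $f$ starting from zero. The even and odd iterates converge to $q_-$ and $q_+=f(q_-)$, where $q_-$ is the smallest fixed point of $f\circ f$. Since $|f'(q_*)|>1$, we have $q_-<q_*<q_+$.

A link whose incoming messages have parameter $q$ and sum $S$ earns

$$\rho\,\mathbb E\big[(1+S)e^{-S}\big]=\rho(1-q)^\Delta+\Delta qf(q).$$

Averaging over the two sides and letting $k$ and the girth grow gives the value $\Psi(q_+)$ per link.

The Schwarzian derivative of $f$ is $-(d^2-1)/(2(1-q)^2)<0$, so that of $f\circ f$ is negative as well. Hence $((f\circ f)')^{-1/2}$ is strictly convex. By Rolle's theorem, $q_-$, $q_*$, and $q_+$ are the only fixed points of $f\circ f$. It follows that $f(f(y))<y$ on $(q_-,q_*)$. Differentiating (13) gives

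$$\Psi'(x)=\Delta\big(y-f(f(y))\big)>0\qquad\text{for }q_*<x<q_+.$$

Thus $\Psi(q_+)>\Psi(q_*)$. Regular bipartite graphs of arbitrarily large girth exist, so the pair is not separable. ∎

## V. Separation of the Complete Network

Hardness of (2) is already hardness of (1). In the other direction, a local rule can serve as the physical layer of the layered architecture of [1]. The argument is the standard one for imperfect scheduling [3], [4], and is included for completeness.

Start with $\xi(0)=0$. In slot $k$, the upper layers choose a maximizer $X(k)$ of $U(X)-\xi(k)\cdot\ell(X)$ over $\mathcal X$, which is a convex problem. The links run the local rule with multipliers $\xi_v(k)\gamma_v$ and deliver rates $c(k)$. Each link then updates its own price:

$$\xi(k+1)=\big[\xi(k)+s\big(\ell(X(k))-c(k)\big)\big]^+.\tag{15}$$

*Theorem 3:* Suppose the rule earns at least $(1-\epsilon)W(G,\lambda)$ for every $\lambda\ge0$, and that (1) is feasible for the region $(1-\epsilon)\mathcal C$. Let $D$ bound the oscillation of $U$ on $\mathcal X$, and let $B$ bound $\mathbb E\|\ell(X(k))-c(k)\|^2$. Given $\delta>0$, take $s=\delta/B$ and $T\ge B(2D+\delta)/\delta^3$. Then the averages $\bar X,\bar c$ over $T$ slots satisfy

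$$\mathbb EU(\bar X)\ge\mathsf P\big((1-\epsilon)\mathcal C\big)-\delta,\qquad\mathbb E\big\|(\ell(\bar X)-\bar c)^+\big\|\le\delta.$$

*Proof:* Write $\mathsf P_\epsilon=\mathsf P((1-\epsilon)\mathcal C)$. The choice of $X(k)$ and the guarantee of the rule imply

$$\mathbb E\big[\xi(k)\cdot(\ell(X(k))-c(k))\big]\le\mathbb EU(X(k))-\mathsf P_\epsilon.$$

Squaring (15) and summing over the slots gives

$$0\le\mathbb E\|\xi(T)\|^2\le2s\sum_{k<T}\big(\mathbb EU(X(k))-\mathsf P_\epsilon\big)+Ts^2B.$$

The first claim follows by concavity. By (15), $\ell(\bar X)-\bar c\le\xi(T)/(sT)$ componentwise. The mean squared violation is therefore at most $(2D/s+B)/T\le\delta^2$. ∎

In the separable case, the design thus splits across layers, fading states, and links. Each link needs current channel states only within a distance that does not grow with the network.

## VI. Concluding Remarks

For locally tree-like conflict graphs with independent continuous fading, the physical layer either separates across links or is hard to approximate. For Rayleigh fading with linear rates, the change occurs exactly at (9).

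The positive side of this threshold is not established for all graphs with short cycles. On arbitrary graphs, the range $2/(\Delta-1)<\rho\le\rho_c(\Delta)$ remains open. Without blockage, this leaves only the case $\Delta=4$. The reduction also uses unequal multipliers, so it does not locate the threshold for the unweighted sum rate. For Shannon rates, Theorem 1 applies at every SNR, but no explicit boundary is obtained here.

## Appendix: Proof of Lemma 4

Put $q_i=a_ip_i$ and $z_i=q_i/(1-q_i)$. Since $\theta+\eta=1/2$, the $i$th summand in (10) equals

$$z_i\Big(\frac1{q_i}-\frac1{p_i}\Big)^\theta\Big(\frac1{p_i}-1\Big)^\eta.$$

The two terms in parentheses sum to $1/z_i$. By the weighted arithmetic–geometric mean inequality, the summand is at most $C\sqrt{z_i}$, where $C=(2\theta)^\theta(2\eta)^\eta$.

Pad the list with zeros to length $d$. Let $S=\sum_i\sqrt{z_i}$ and $\Pi=\prod_i(1+z_i)$, so that $p=\rho/\Pi$. We must prove

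$$C^2S^2p(1-p)^{-2\eta}\le\rho/\bar\rho.\tag{16}$$

The case $S=0$ is trivial. Otherwise, define

$$z=\min\{\Pi^{1/d}-1,\ 1/(d-1)\},\qquad e=1-(d-1)z\ge0.$$

Split the indices into $J=\{i:z_i\ge z\}$ and its complement. In each group the numbers $y_i=(z_i-z)/(1+z)>-1$ have a common sign, so $\prod(1+y_i)\ge1+\sum y_i$. Therefore

$$\frac\Pi{(1+z)^{d-2}}\ge\Big(\sum_{i\in J}z_i+\sum_{i\notin J}z+e\Big)\Big(\sum_{i\in J}z+\sum_{i\notin J}z_i+e\Big)\ge\big(\sqrt z\,S+e\big)^2,$$

where the last step is Cauchy–Schwarz. In either case of the definition of $z$, this gives $S^2/\Pi\le d^2z/(1+z)^d$. Also $\Pi\ge(1+z)^d$.

It follows that the left side of (16) is at most $(\rho/\bar\rho)\,C^2\Omega(z)$, where

$$\Omega(z)=d^2z\,P(1-P)^{-2\eta},\qquad P=\bar\rho\,(1+z)^{-d}.$$

It remains to show that $C^2\Omega\le1$ on $(0,1/(d-1)]$.

For $d\ge4$ we have $\bar\rho=\rho_c(d+1)<1$. Logarithmic differentiation shows that $\Omega'(z)$ has the sign of

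$$\big(1-(d-1)z\big)\Big[\frac{1-\bar\rho}z+\sum_{j=0}^{d-1}(1+z)^j\Big]-\frac{(d-1)\bar\rho}2.$$

This expression is decreasing on the interval, because $(1-(d-1)z)(1+z)^j$ is decreasing for every $j\le d-1$. It vanishes at $z=1/d$, where $P=2/(d+1)$. Thus $\Omega$ is largest there, and

$$\Omega(1/d)=\frac{2d}{d+1}\Big(\frac{d+1}{d-1}\Big)^{2\eta}=C^{-2}.$$

For $d=3$ we have $\bar\rho=1$ and $C^6=4/27$. Using $(1+z)^3-1\ge3z(1+z)$, we obtain

$$\big(C^2\Omega(z)\big)^3\le\frac{36z^2}{(1+z)^7}\le36\Big(\frac25\Big)^2\Big(\frac57\Big)^7<1.\qquad∎$$

## References

[1] A. Ribeiro and G. B. Giannakis, "Separation principles in wireless networking," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

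[3] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Netw.*, vol. 14, no. 2, 2006.

[4] L. Georgiadis, M. J. Neely, and L. Tassiulas, "Resource allocation and cross-layer control in wireless networks," *Found. Trends Netw.*, vol. 1, no. 1, 2006.

[5] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

[6] D. Gamarnik, T. Nowicki, and G. Swirszcz, "Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method," *Random Struct. Algorithms*, vol. 28, 2006.

[7] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, vol. 39, no. 2, 2014.

[8] W.-K. Lam and A. Sen, "Correlation decay for maximum weight matchings on sparse graphs," arXiv:2511.18861, 2025.

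[9] D. Weitz, "Counting independent sets up to the tree threshold," in *Proc. STOC*, 2006.

[10] A. Sly, "Computational transition at the uniqueness threshold," in *Proc. FOCS*, 2010.

[11] A. Sly and N. Sun, "Counting in two-spin models on $d$-regular graphs," *Ann. Probab.*, vol. 42, 2014.

[12] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. SODA*, 2006.

[14] S. Sanghavi, D. Shah, and A. S. Willsky, "Message passing for maximum weight independent set," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[15] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, no. 1, 1994.

[16] L. Li, P. Lu, and Y. Yin, "Correlation decay up to uniqueness in spin systems," in *Proc. SODA*, 2013.

[17] M. Bayati, D. Gamarnik, and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs," *Ann. Probab.*, vol. 41, 2013.

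[18] J. Salez, "The interpolation method for random graphs with prescribed degrees," *Combin. Probab. Comput.*, vol. 25, 2016.

[19] B. Bollobás, "The independence ratio of regular graphs," *Proc. Amer. Math. Soc.*, vol. 83, 1981.
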